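\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{\bf\Large Sharp Error Estimates for the Copositive Tensor Bound on Cocliques: Additive for All Orders, Multiplicative for Large Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Copositive tensors give an upper bound for the coclique number $\omega(G)$ of an $m$-uniform hypergraph $G$ with $n$ vertices and adjacency tensor $\mathcal A$. Chen, Huang and Qi showed that $\omega(G)^{m-1}\le\lambda$ whenever $\lambda(\mathcal A+\mathcal I)-\mathcal E$ is copositive. In this paper, we study how far the least such real number $\lambda(G)$ can be from $\omega(G)^{m-1}$. We first prove a weighted inequality for transversals of arbitrary hypergraphs. Then, for every $m\ge3$, we show that
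$$\lambda(G)^{1/(m-1)}-\omega(G)\le\big(m2^{-1/(m-1)}-m+1\big)(n-\omega(G)).$$
Furthermore, for every $m\ge500$, we show that the maximum of $\lambda(G)/\omega(G)^{m-1}$ is exactly $\frac12(\frac m{m-1})^{m-1}$, which tends to $\eu/2$. All cases of equality are determined in both results. As an application, we find the best constant in a Caro--Tuza type inequality for $m\ge500$. The maximum ratio for $3\le m<500$ is left open.

\medskip
\noindent{\bf Keywords:} Copositive tensor; Uniform hypergraph; Coclique number; Motzkin--Straus theorem; Transversal

\noindent{\bf AMS Subject Classification (2010):} 05C65, 05C69, 15A69, 90C30.
\end{abstract}

\section{Introduction}
A symmetric tensor is copositive if its form is nonnegative on the nonnegative orthant \cite{Qi13}. This property can be tested by simplicial partitions \cite{CHQ17,CHQ18} and by semidefinite relaxations \cite{NYZ}, and one use of such tests is in combinatorial optimization. By the Motzkin--Straus theorem \cite{MS}, the stability number of a graph with adjacency matrix $A$ is the least $\lambda$ for which $\lambda(A+I)-J$ is copositive, where $J$ is the all one matrix \cite{dKP}.

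In \cite{CHQ18}, Chen, Huang and Qi carried this program over to an $m$-uniform hypergraph $G$ with adjacency tensor $\mathcal A$. Their Theorem 5.2 bounds the coclique number by
\begin{equation}\label{CHQ}
\omega(G)^{m-1}\le\lambda(G):=\min\{\lambda\in\mathbb R~|~\lambda(\mathcal A+\mathcal I)-\mathcal E\mbox{ is copositive}\}.
\end{equation}
They take $\lambda$ to be an integer, which only rounds $\lambda(G)$ up. One of their examples shows that the inequality can be strict when $m=3$, but no estimate of the error is given.

Other extensions of the Motzkin--Straus theorem do not determine this error. Rota Bul\`o and Pelillo \cite{RP} obtained an exact formula which, in the present notation, requires $\mathcal A$ to be multiplied by at least $m-1$. Deng, Hao and Li \cite{DHL} recently gave an exact formula for the Lagrangian under an additional condition on the hypergraph.

On the other hand, an upper estimate for $\lambda(G)$ is a Tur\'an theorem with arbitrary vertex weights. Spencer's deletion argument \cite{Spencer} gives $\lambda(G)\le(\frac m{m-1})^{m-1}\omega(G)^{m-1}$; see Remark \ref{spencer}. Caro and Tuza \cite{CT} bounded $\omega(G)$ from below in terms of the degrees $d_i$. Csaba, Plick and Shokoufandeh \cite{CPS} deduced that
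\begin{equation}\label{CTform}
\omega(G)\ge C\sum_{i=1}^n(d_i+1)^{-1/(m-1)}
\end{equation}
holds with $C^{m-1}=\eu^{-\gamma}=0.561\ldots$, where $\gamma$ is Euler's constant.

Thus, it is natural to ask for the largest possible error of (\ref{CHQ}).

In this paper, we give two sharp answers. Put
$$
\nu(G)=\lambda(G)^{1/(m-1)},\qquad \delta_m=m2^{-1/(m-1)}-(m-1).
$$
For every $m\ge3$, we prove that
\begin{equation}\label{A}
\nu(G)-\omega(G)\le\delta_m\,(n-\omega(G)).
\end{equation}
For every $m\ge500$, we prove that
\begin{equation}\label{B}
\lambda(G)\le\frac12\Big(\frac m{m-1}\Big)^{m-1}\omega(G)^{m-1},\quad\mbox{that is,}\quad \nu(G)-\omega(G)\le\delta_m\,\frac{\omega(G)}{m-1}.
\end{equation}
A disjoint union of edges gives equality in both. Consequently, for $m\ge500$ the best constant in (\ref{CTform}) satisfies $C^{m-1}=2(1-\frac1m)^{m-1}>2/\eu=0.735\ldots$. We have not been able to prove (\ref{B}) for $3\le m<500$.

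Both estimates come from one inequality for transversals, which sharpens the classical logarithmic bound \cite{Lovasz,Alon}. Its proof deletes a vertex and averages over the choice of that vertex, in the spirit of Shearer \cite{Shearer}. In addition, the weights near the deleted vertex are lowered, and the cost of doing so is paid separately for each pair of edges.

The paper is arranged as follows. In Section 2, we recall the definitions and write $\nu(G)$ as the maximum of a polynomial. In Section 3, an auxiliary function is studied. The transversal inequality is proved in Section 4, and the two error estimates in Section 5. Extremal examples and applications are given in Section 6, and open questions in Section 7.

We use the following notation. Throughout, $m\ge3$, $r=m-1$ and $[n]=\{1,\ldots,n\}$. Vectors are written in bold and tensors in calligraphic capitals. The identity tensor and the all one tensor are $\mathcal I$ and $\mathcal E$. For ${\bf x}\in\mathbb R^n_+$ and $S\subseteq[n]$, we put ${\bf x}(S)=\sum_{i\in S}x_i$ and ${\bf x}^S=\prod_{i\in S}x_i$. The letters $e,f$ denote edges, and $\eu$ is the base of the natural logarithm.

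\section{Preliminaries}
A hypergraph $G=(V,E)$ has vertex set $V=[n]$ and a set $E$ of nonempty subsets of $V$ as edges. It is $m$-uniform if all edges have size $m$. A coclique is a vertex set containing no edge, and a transversal is a vertex set meeting every edge. The largest size of a coclique is $\omega(G)$, and the smallest size of a transversal is $\tau(G)=n-\omega(G)$.

\begin{definition}{\bf\cite{CD}}
The adjacency tensor $\mathcal A$ of an $m$-uniform hypergraph has entry $1/(m-1)!$ at $(i_1,\ldots,i_m)$ if $\{i_1,\ldots,i_m\}\in E$, and all its other entries are zero.
\end{definition}

The forms in (\ref{CHQ}) are therefore
$$
F({\bf x}):=(\mathcal A+\mathcal I){\bf x}^m=\sum_{i\in V}x_i^m+m\sum_{e\in E}{\bf x}^e,\qquad \mathcal E{\bf x}^m={\bf x}(V)^m.
$$
Hence $1/\lambda(G)$ is the minimum of $F$ on the standard simplex. The uniform vector on a largest coclique gives (\ref{CHQ}). Define
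$$
C_m=\frac rm\,2^{1/r},\qquad g(y)=y-\frac{y^m}{2m},\qquad
\Phi({\bf y})=\sum_{i\in V}g(y_i)-\frac12\sum_{e\in E}{\bf y}^e .
$$
Then $1/C_m=1+\delta_m/r$, and $C_m<1$ because $(1+1/r)^r>2$. The maximum of $g$ on $[0,\infty)$ is $C_m$, attained only at $2^{1/r}$.

\begin{lemma}\label{var}
Let $G$ be $m$-uniform. Then $\max_{{\bf y}\in\mathbb R^n_+}\Phi({\bf y})=C_m\nu(G)$, and every maximizer satisfies
\begin{equation}\label{kkt}
y_i^r+\sum_{e\ni i}{\bf y}^{e\setminus\{i\}}=2\qquad\mbox{whenever }y_i>0.
\end{equation}
\end{lemma}
\begin{proof}
For ${\bf x}$ in the standard simplex, $\Phi(t{\bf x})=t-t^mF({\bf x})/(2m)$. Its maximum over $t\ge0$ is $C_mF({\bf x})^{-1/r}$. This gives the first assertion, and (\ref{kkt}) says that $\partial\Phi/\partial y_i=0$.
\end{proof}

\section{Several properties of an auxiliary function}
For $0<t\le1$, let
$$
U(t)=-\ln t-\frac{13}{18}+2t-t^2+\frac29t^3,\qquad\mbox{so that}\qquad U'(t)=-\frac{1+2(1-t)^3}{3t}.
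$$
Thus $U$ is a decreasing bijection from $(0,1]$ onto $[\frac12,\infty)$. Let $w(u)$ be its inverse, extended by $w(u)=1$ on $[0,\frac12]$. For $u\ge0$, define
$$
h(u)=\int_u^\infty w(s)\,ds,\qquad \rho(u)=\frac{w(u)-h(u)}{w(u)^2},\qquad \theta(u)=\frac{\rho(u)}u,
$$
where $\theta(0)=1$. The function $h$ is positive, convex and continuously differentiable, with $h'=-w$. We write
$$
z=1-w,\qquad \kappa=\frac3{1+2z^3},\qquad p(t)=1-\frac23t+\frac16t^2 .
$$
Then $w'=-\kappa w$ for $u>\frac12$. The polynomial $p$ is convex and decreasing on $[0,1]$, with $p(\frac12)=\frac{17}{24}$ and $p(1)=\frac12$.

\begin{lemma}\label{basic}
{\bf(i)} On $[0,\frac12]$ we have $h(u)=1-u$ and $\rho(u)=u$. On $[\frac12,\infty)$ we have $h=w-w^2p(w)$ and $\rho=p(w)$. In particular, $0\le\rho\le p(w)\le1$ everywhere.

{\bf(ii)} The function $\theta$ is nonincreasing, and $0<\theta\le1$.

{\bf(iii)} On $[\frac12,\infty)$, the function $\ln h$ is convex and $h\ge w/2$.
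\end{lemma}
\begin{proof}
For $u\ge\frac12$, the substitution $s=U(t)$ gives
$$h(u)=\int_0^{w}\frac{1+2(1-t)^3}{3}\,dt=w-w^2p(w).$$
So $h(\frac12)=\frac12$, and (i) follows.

We have $\rho'=1$ for $u<\frac12$ and $\rho'=(1-z^2)/(1+2z^3)$ for $u>\frac12$. Since $z$ increases with $u$, the function $\rho$ is concave. Together with $\rho(0)=0$, this gives (ii).

Finally, $tp(t)$ increases from $0$ to $\frac12$ on $[0,1]$, since its derivative $1-\frac43t+\frac12t^2$ is positive. Hence $-(\ln h)'=w/h=1/(1-wp(w))$ is decreasing in $u$ and at most $2$ on $[\frac12,\infty)$.
\end{proof}

For $0\le\Delta\le u$ and $0\le t\le1$, let
$$
R_u(\Delta)=h(u-\Delta)-h(u)-w(u)\Delta,\qquad B(t)=\min\{3,\ 1.15+3.25t\}.
$$
Note that $R_u$ is nonnegative and convex, and $R_u(0)=0$.

\begin{lemma}\label{rem}
If $0\le\Delta\le\min\{u,1\}$, then $(1-\Delta)R_u(\Delta)\le\frac12B(w(u))\,w(u)\,\Delta^2$.
\end{lemma}
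\begin{proof}
Let $q=\kappa w$. This function is continuous, it is constant on $[0,\frac12]$, and $h''\le q\le3w$ for $u\ne\frac12$. For $u>\frac12$,
$$
-\frac{q'}q=\kappa+2\kappa^2wz^2=\frac{3+18z^2-12z^3}{(1+2z^3)^2}\le4.1 .
$$
Indeed, $(1+2z^3)^2\ge1+4z^3$, and the minimum of $1.1-18z^2+28.4z^3$ on $[0,\infty)$ is $1.1-6(12/28.4)^2>0$. Since also $-w'\le3w$, we obtain
$$
h''(u-s)\le w(u)\min\{\kappa(u)\eu^{4.1s},\ 3\eu^{3s}\}
$$
for almost all $s\in[0,u]$. Put $Q(t)=\sum_{k\ge0}2t^k/(k+2)!$. From $R_u(\Delta)=\int_0^\Delta(\Delta-s)h''(u-s)\,ds$, it follows that
\begin{equation}\label{RQ}
R_u(\Delta)\le\tfrac12w(u)\Delta^2\min\{\kappa(u)Q(4.1\Delta),\ 3Q(3\Delta)\}.
\end{equation}
For $c>0$, we have
$$
(1-\Delta)Q(c\Delta)=1+\sum_{k\ge1}\frac{2c^{k-1}(c-k-2)}{(k+2)!}\,\Delta^k .
$$
For $c=3$, this is at most $1$. For $c=4.1$, it is at most
$$P(\Delta)=1+0.37\Delta+0.04\Delta^2-0.25\Delta^3-0.36\Delta^4.$$
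By Descartes' rule of signs, $P'$ has exactly one positive zero. It lies in $[0.5,0.55]$, where $P$ is concave. Thus
$$P(\Delta)\le P(0.5)+0.05P'(0.5)=1.14125+0.05\cdot0.0425<1.15 .$$
Finally,
$$\kappa-1=\frac{2w(1+z+z^2)}{1+2z^3}\le2.82w,$$
because the minimum of $0.82-2z-2z^2+5.64z^3$ on $[0,1]$, attained at $z=0.4817\ldots$, exceeds $0.02$. Hence $1.15\kappa\le1.15+3.25w$, and the lemma follows from (\ref{RQ}).
\end{proof}

The next lemma will be applied to each pair of intersecting edges.

\begin{lemma}\label{pair}
Let $u_1,u_2\ge0$, and put $w_j=w(u_j)$ and $\theta_j=\theta(u_j)$. Suppose $w_1+w_2\le1$ and $0\le a\le\min\{u_1,u_2\}$. Then
$$
w_1(u_1-a)R_{u_2}(\theta_1a)+w_2(u_2-a)R_{u_1}(\theta_2a)\le w_1w_2a^2(\theta_1+\theta_2).
$$
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{four}
p(s)B(t)+p(t)B(s)\le4\qquad(0\le s\le\tfrac12,\ 0\le t\le1).
\end{equation}
The function $B$ reaches the value $3$ at $t_0=\frac{37}{65}$. For $t<t_0$, the derivative of the left side in $t$ is at least $3.25\cdot\frac{17}{24}-\frac23\cdot2.775>0$. For $t>t_0$, it is negative. As $p(t_0)<0.675$, the left side is at most $3p(s)+0.675(1.15+3.25s)$. This is convex in $s$, with values $3.77625$ at $s=0$ and $3.998125$ at $s=\frac12$. So (\ref{four}) holds.

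We may assume $u_1\ge u_2$. Then $w_1\le w_2$, $w_1\le\frac12$ and $\theta_1\le\theta_2$. Put
$$K_1=\tfrac12p(w_1)B(w_2),\qquad K_2=\tfrac12p(w_2)B(w_1).$$
By (\ref{four}), we have $K_1+K_2\le2$ and $K_2\le\frac12p(w_1)B(w_1)\le1$.

The number $\Delta=\theta_1a$ satisfies $\Delta\le u_2$ and $\Delta\le\rho(u_1)\le1$. Moreover,
$$\theta_1(u_1-a)=\rho(u_1)-\Delta\le p(w_1)(1-\Delta).$$
By Lemma \ref{rem}, the first term in the assertion is at most $w_1w_2a^2\theta_1K_1$. In the same way, the second is at most $w_1w_2a^2\theta_2K_2$. It remains to note that
$$\theta_1(K_1-1)+\theta_2(K_2-1)\le\theta_1(K_1+K_2-2)\le0.$$
This proves the lemma.
\end{proof}

\section{An upper bound for the transversal number}
In this section, the hypergraph need not be uniform.

\begin{theorem}\label{cover}
Let $G=(V,E)$ be a hypergraph. Then, for every ${\bf x}\in\mathbb R^n_+$,
$$
\tau(G)\le P_G({\bf x}):={\bf x}(V)+\sum_{e\in E}h({\bf x}(e)).
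$$
\end{theorem}
\begin{proof}
We use induction on $|E|$, the case $E=\emptyset$ being trivial. Since $P_G({\bf x})\ge{\bf x}(V)$, the function $P_G$ attains its minimum on $\mathbb R^n_+$, and we may assume that ${\bf x}$ is a minimizer. If ${\bf x}={\bf 0}$, then $P_G({\bf x})=|E|\ge\tau(G)$. So assume that the support $T$ of ${\bf x}$ is nonempty. For $e,f\in E$, write
$$
u_e={\bf x}(e),\qquad w_e=w(u_e),\qquad \theta_e=\theta(u_e),\qquad a_{ef}={\bf x}(e\cap f).
$$
The optimality of ${\bf x}$ gives
\begin{equation}\label{tight}
\sum_{e\ni v}w_e=1\qquad(v\in T).
\end{equation}

Fix $v\in T$, and let $G_v$ be obtained from $G$ by removing the edges through $v$. By (\ref{tight}), at least one edge is removed. Define a vector ${\bf x}^{(v)}$ by
$$
x_i^{(v)}=x_i(1-t_{vi}),\qquad t_{vi}=\sum_{e\supseteq\{v,i\}}w_e\theta_e\qquad(i\in V).
$$
It is nonnegative by (\ref{tight}) and Lemma \ref{basic}(ii). The weight of an edge $f$ drops by
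$$
\Delta_{vf}=\sum_{i\in f}x_it_{vi}=\sum_{e\ni v}w_e\theta_ea_{ef}.
$$
By (\ref{tight}), the total weight drops by $\sum_ix_it_{vi}=\sum_fw_f\Delta_{vf}$. Using (\ref{tight}) once more, we get
\begin{equation}\label{Dv}
\begin{aligned}
D_v&:=P_G({\bf x})-1-P_{G_v}({\bf x}^{(v)})\\
&\phantom{:}=\sum_{f\ni v}\big(w_f\Delta_{vf}+h(u_f)-w_f\big)-\sum_{f\not\ni v}R_{u_f}(\Delta_{vf}).
\end{aligned}
\end{equation}
Jensen's inequality gives $R_{u_f}(\Delta_{vf})\le\sum_{e\ni v}w_eR_{u_f}(\theta_ea_{ef})$.

Now multiply (\ref{Dv}) by $x_v$ and sum over $v\in T$. Since ${\bf x}(e\setminus f)=u_e-a_{ef}$, it follows that
$$
\begin{aligned}
\sum_{v\in T}x_vD_v\ge{}&\sum_{e,f\in E}\Big(w_ew_f\theta_ea_{ef}^2-w_e(u_e-a_{ef})R_{u_f}(\theta_ea_{ef})\Big)\\
&-\sum_{f\in E}u_f\big(w_f-h(u_f)\big),
\end{aligned}
$$
where the first sum is over ordered pairs. There are three kinds of terms in it.

The term with $e=f$ equals $w_f^2\theta_fu_f^2=u_f(w_f-h(u_f))$, so these terms cancel the last sum. A term with $e\ne f$ and $a_{ef}=0$ vanishes. If $e\neq f$ and $a_{ef}>0$, then $e$ and $f$ share a vertex of $T$, so $w_e+w_f\le1$ by (\ref{tight}). In this case, the terms of $(e,f)$ and $(f,e)$ have a nonnegative sum by Lemma \ref{pair}.

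Hence $D_v\ge0$ for some $v\in T$. By induction,
$$\tau(G)\le1+\tau(G_v)\le1+P_{G_v}({\bf x}^{(v)})\le P_G({\bf x}),$$
as required.
\end{proof}

\begin{remark}
With $\eu^{-u}$ in place of $h(u)$, this is the classical bound obtained by choosing vertices at random and then covering the remaining edges one by one; compare \cite{Alon,Lovasz}, and see \cite{CM} for unweighted bounds for sparse hypergraphs. Two features of $h$ matter below. First, $h(u)=1-u$ on $[0,\frac12]$, which is best possible, as a single edge shows. Second, $h(u)\eu^u\to\eu^{-13/18}<\frac12$ as $u\to\infty$.
\end{remark}

\section{Sharp error estimates for the copositive bound}
From now on, $G$ is $m$-uniform. The first lemma turns Theorem \ref{cover} into a polynomial inequality.

\begin{lemma}\label{sample}
Let $H$ be a function on an interval $J\subseteq[0,\infty)$ such that $H\ge h$ and $\ln H$ is convex. Let $\alpha>0$ and ${\bf y}\in\mathbb R^n_+$. Suppose $s_i\in[0,1]$ and $u_i\in J$ satisfy $s_i^mH(u_i)\le\alpha y_i^m$ for all $i\in V$. Then
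$$
\omega(G)\ge\sum_{i\in V}s_i\Big(1-\frac{u_i}m\Big)-\alpha\sum_{e\in E}{\bf y}^e.
$$
\end{lemma}
\begin{proof}
Let the random set $S$ contain each vertex $i$ independently with probability $s_i$. Apply Theorem \ref{cover}, with $x_i=u_i/m$, to the hypergraph induced on $S$. This gives
$$\omega(G)\ge\sum_{i\in S}(1-x_i)-\sum_{e\subseteq S}h({\bf x}(e)).$$
The number ${\bf x}(e)$ is the mean of the $u_i$ with $i\in e$. Hence $h({\bf x}(e))\le\prod_{i\in e}H(u_i)^{1/m}$. The result follows by taking expectations.
\end{proof}

\begin{lemma}\label{log}
If $y\ge2^{-1/m}$, then $\ln y\ge2(g(y)-g(1))$, with equality only for $y=1$.
\end{lemma}
\begin{proof}
The difference of the two sides has derivative $(1-2y+y^m)/y$. The numerator is convex and vanishes at $1$. It is negative at $2^{-1/m}$, because $2^{-1/m}>\frac34$. So it is negative on $[2^{-1/m},1)$ and positive on $(1,\infty)$.
\end{proof}

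\subsection{The additive estimate}

\begin{theorem}\label{thmA}
Let $G$ be an $m$-uniform hypergraph with $n$ vertices, where $m\ge3$. Then
$$\nu(G)\le\omega(G)+\delta_m(n-\omega(G)).$$
Equality holds if and only if the edges of $G$ are pairwise disjoint.
\end{theorem}
\begin{proof}
Put
$$
\alpha=\frac1{2r(2^{1/r}-1)},\qquad \beta=\frac rm(2\alpha-1),\qquad g_1(y)=2\alpha g(y)-\beta .
$$
The number $\alpha$ increases with $m$. It equals $0.6035\ldots$ for $m=3$ and $0.6412\ldots$ for $m=4$, and it tends to $1/(2\ln2)<0.73$. Direct calculation gives
$$
2\alpha C_m=1+\beta,\qquad \frac\beta{1+\beta}=\delta_m,\qquad g_1(1)=1-\frac{1-\alpha}m.
$$
In particular, $g_1\le1$, with equality only at $2^{1/r}$.

Let $H(u)=\alpha\exp((1-\alpha-u)/\alpha)$ on $J=[0,U(\frac25)]$, where $U(\frac25)=0.848\ldots$. We claim that $H\ge h$ on $J$. The line $1-u$ is tangent to $H$, so the claim holds on $[0,\frac12]$. For fixed $u\ge\frac12$, the value $H(u)$ increases with $\alpha\ge0.6$. Hence
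$$H(U(\tfrac25))\ge0.6\,\eu^{-0.75}>0.2784=h(U(\tfrac25)).$$
Since $\ln h-\ln H$ is convex on $[\frac12,U(\frac25)]$, the claim follows.

For each $y\ge0$, we now find $s\in[0,1]$ and $u\in J$ with
\begin{equation}\label{needA}
s^mH(u)\le\alpha y^m,\qquad s(1-u/m)\ge g_1(y),
\end{equation}
where the second inequality is strict unless $y\in\{1,2^{1/r}\}$. Let $u_0=1-\alpha+\alpha\ln2<0.82$.

{\bf(I)} Suppose $y\ge2^{-1/m}$. Take $s=1$ and $u=\max\{0,1-\alpha-\alpha m\ln y\}$. Then $u\le u_0$ and $H(u)\le\alpha y^m$. If $u=0$, we use $g_1\le1$. Otherwise $1-u/m=g_1(1)+\alpha\ln y$, and we use Lemma \ref{log}.

{\bf(II)} Suppose $y<2^{-1/m}$. Take $s=2^{1/m}y$ and $u=u_0$, so that $s^mH(u)=\alpha y^m$. The case $y=0$ is clear, as $\beta>0$. For $y>0$, the weighted AM--GM inequality gives
$$
\frac{g_1(y)}y=2\alpha-\frac1m\,\alpha y^r-\frac rm\cdot\frac{2\alpha-1}y\le
M:=1-(2\alpha-1)\Big(\Big(\frac\alpha{2\alpha-1}\Big)^{1/m}-1\Big).
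$$
It suffices to show that $M<2^{1/m}(1-u_0/m)$. For $m=3$, the two sides are $0.911\ldots$ and $0.917\ldots$.

Let $m\ge4$, so that $0.64\le\alpha\le0.73$. The function $(2\alpha-1)\ln\frac\alpha{2\alpha-1}$ is concave and exceeds $0.21$ at both ends of this interval. Thus $M\le1-0.21/m$. On the other hand, $u_0\le0.804$, so
$$\ln2+m\ln(1-u_0/m)\ge\ln2+4\ln0.799>-0.205.$$
Hence $2^{1/m}(1-u_0/m)>1-0.205/m>M$. This proves (\ref{needA}).

Apply Lemma \ref{sample} and (\ref{needA}) to a maximizer ${\bf y}$ of $\Phi$. We obtain
$$\omega(G)\ge2\alpha\Phi({\bf y})-\beta n=(1+\beta)\nu(G)-\beta n,$$
which is the asserted inequality.

If equality holds, then $y_i\in\{1,2^{1/r}\}$ for all $i$. By (\ref{kkt}), a vertex with $y_i=2^{1/r}$ lies in no edge, and then a vertex with $y_i=1$ lies in exactly one edge. So the edges are disjoint. Conversely, suppose $G$ consists of $k$ disjoint edges and $j$ isolated vertices. Then $\omega(G)=kr+j$ and $n-\omega(G)=k$. Take $y_i=1$ on the edges and $y_i=2^{1/r}$ elsewhere. Then $\Phi({\bf y})=kr+jC_m$, and therefore
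\begin{equation}\label{matching}
\nu(G)\ge kr/C_m+j=kr+j+k\delta_m.
\end{equation}
So equality holds.
\end{proof}

\subsection{The multiplicative estimate}

\begin{theorem}\label{thmB}
Let $G$ be an $m$-uniform hypergraph, where $m\ge500$. Then
$$\lambda(G)\le\frac12\Big(\frac m{m-1}\Big)^{m-1}\omega(G)^{m-1}.$$
Equality holds if and only if, for some $k$, we have $\omega(G)=k(m-1)$ and $G$ has $k$ pairwise disjoint edges whose union contains no other edge.
\end{theorem}
\begin{proof}
The inequality is equivalent to $C_m\nu(G)\le\omega(G)$. Let $H(u)=\frac12\eu^{1-2u}$ on $[0,\frac12]$, and let $H=h$ on $[\frac12,\infty)$. Then $H\ge h$. The function $\ln H$ is convex by Lemma \ref{basic}(iii), since both pieces have slope $-2$ at $\frac12$. For each $y\ge0$, we find $s\in[0,1]$ and $u\ge0$ with
\begin{equation}\label{needB}
s^mH(u)\le\tfrac12y^m,\qquad s(1-u/m)\ge g(y),
\end{equation}
where the second inequality is strict unless $y\in\{0,1\}$. Put $u_0=U(\frac1{200})$ and $y_0=(2h(u_0))^{1/m}$.

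{\bf(I)} Suppose $y\ge1$. Take $s=1$ and $u=\max\{0,\frac12-\frac m2\ln y\}$. If $u=0$, we use $g\le C_m<1$. Otherwise $1-u/m=g(1)+\frac12\ln y$, and we use Lemma \ref{log}.

{\bf(II)} Suppose $y_0\le y<1$. Take $s=1$, and define $u\in(\frac12,u_0]$ by $2h(u)=y^m$. We regard $y$ and $L=-\ln(2h)$ as functions of $u$, so that $y=\eu^{-L/m}$. We must show that
$$D(u):=m(1-y)+h-u>0.$$

First let $\frac15\le w<1$. By Lemma \ref{basic}(i), we have $(1+w)h/w=1-\frac16w^2(1-w)(2-w)$. Hence
$$
D'=\frac{wy}h-w-1=\frac wh\Big(\frac{w^2(1-w)(2-w)}6-(1-y)\Big).
$$
Since $2h\ge w$, we have $1-y\le L/m\le(1-w)/(mw)$. Also $w^3(2-w)\ge0.0144>6/m$. Thus $D'>0$ in this range. As $D(\frac12)=0$, we get $D>0$.

Next let $\frac1{200}\le w\le\frac15$. Then $2h\ge2(w-w^2)\ge0.00995$, so $L<4.611$ and
\begin{equation}\label{Lbound}
m(1-y)\ge L-\frac{L^2}{2m}>L-0.0213.
\end{equation}
Write $p=p(w)$. Using $-\ln(1-t)\ge t+t^2/2$ and $1-p+p^2/2\ge\frac12$, we obtain
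\begin{equation}\label{Gamma}
\begin{aligned}
L+h-u&=\frac{13}{18}-\ln2-\ln(1-wp)-w+w^2(1-p)-\frac29w^3\\
&\ge\frac{13}{18}-\ln2-\frac{w^2}6-\frac{w^3}{18}.
\end{aligned}
\end{equation}
Here $\frac{13}{18}-\ln2>0.029$, so the last expression exceeds $0.0218$. Together with (\ref{Lbound}), this gives $D>0$.

{\bf(III)} Suppose $y<y_0$. At $u=u_0$ we have $h\le w=0.005$, so (\ref{Gamma}) gives $L-u_0>0.0239$. By (\ref{Lbound}), it follows that $m(1-y_0)>u_0$, that is, $1-u_0/m>y_0$. Take $u=u_0$ and $s=y/y_0$. Then $s^mH(u)=\frac12y^m$ and $s(1-u/m)\ge y\ge g(y)$, with strict inequalities for $y>0$.

This proves (\ref{needB}). Applying Lemma \ref{sample} with $\alpha=\frac12$ to a maximizer ${\bf y}$ of $\Phi$, we obtain $\omega(G)\ge\Phi({\bf y})=C_m\nu(G)$.

If equality holds, then $y_i\in\{0,1\}$ for all $i$. By (\ref{kkt}), each vertex of the support lies in exactly one edge contained in the support. So the support induces $k$ disjoint edges for some $k$, and $\omega(G)=\Phi({\bf y})=kr$. Conversely, the indicator vector of $k$ such edges has $\Phi=kr$, which gives equality when $\omega(G)=kr$.
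\end{proof}

\begin{remark}\label{spencer}
For every $m\ge3$, the deletion argument of \cite{Spencer} gives the inequality of Theorem \ref{thmB} without the factor $\frac12$. Indeed, let ${\bf y}$ maximize $\Phi$, and put ${\bf s}=2^{-1/r}{\bf y}$. By Lemma \ref{var}, we have $s_i\le1$, ${\bf s}(V)=\nu(G)$ and $m\sum_e{\bf s}^e\le{\bf s}(V)$. Hence $\omega(G)\ge{\bf s}(V)-\sum_e{\bf s}^e\ge\frac rm\nu(G)$.
\end{remark}

\section{Examples and applications}
We first show that the two estimates describe the worst case when both the number of vertices and the coclique number are prescribed. For $m-1\le\omega\le n-1$, let $\nu_m(n,\omega)$ be the maximum of $\nu(G)$ over $m$-uniform hypergraphs with $n$ vertices and coclique number $\omega$.

\begin{example}\label{ex}
Let $k=\min\{n-\omega,\lfloor\omega/r\rfloor\}$, and choose $W\subseteq[n]$ with $|W|=\omega+k$. Let the edges of $G$ be $k$ disjoint $m$-subsets of $W$, together with all $m$-subsets of $[n]$ that are not contained in $W$.
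\end{example}

The largest coclique inside $W$ has size $\omega$, and any other coclique has at most $m-1$ vertices. So $\omega(G)=\omega$. The vector used in (\ref{matching}), extended by zero outside $W$, gives $\nu(G)\ge\omega+k\delta_m$. Combining this with (\ref{A}) and (\ref{B}), we obtain the following result.

\begin{corollary}\label{profile}
Let $m-1\le\omega\le n-1$.

{\bf(i)} If $m\ge3$ and $\omega\ge(1-\frac1m)n$, then $\nu_m(n,\omega)=\omega+\delta_m(n-\omega)$.

{\bf(ii)} If $m\ge500$ and $\omega\le(1-\frac1m)n$, then
$$\omega+\delta_m\Big\lfloor\frac\omega{m-1}\Big\rfloor\le\nu_m(n,\omega)\le\omega+\delta_m\frac\omega{m-1}.$$
\end{corollary}

\begin{example}
Let $G$ be a single edge on $m$ vertices. By Theorem \ref{thmA}, $\lambda(G)=m^{m-1}/2$. The cases $m=3$ and $m=4$ are the two hypergraphs tested in Section 6 of \cite{CHQ18}. The exact values of $\lambda(G)$ are $9/2$ and $32$, while $\omega(G)^{m-1}$ equals $4$ and $27$.
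\end{example}

Theorem \ref{thmA} also tells when rounding recovers the coclique number.

\begin{corollary}
Let $m\ge3$ and $k\ge1$. The equality $\omega(G)=\lfloor\lambda(G)^{1/(m-1)}\rfloor$ holds for all $m$-uniform hypergraphs with $\tau(G)=k$ if and only if $k\delta_m<1$. This means $k\le8$ for $m=3$, and $k\le5$ for $m=4$.
\end{corollary}
\begin{proof}
We have $0\le\nu(G)-\omega(G)\le k\delta_m$, and $k$ disjoint edges attain the upper bound. Moreover, $\delta_3=0.1213\ldots$ and $\delta_4=0.1748\ldots$.
\end{proof}

Finally, we determine the best constant in (\ref{CTform}) for large $m$.

\begin{corollary}
Let $G$ be an $m$-uniform hypergraph with degrees $d_1,\ldots,d_n$, where $m\ge500$. Then
$$
\omega(G)\ge\frac{m-1}m\sum_{i=1}^n\Big(\frac2{d_i+1}\Big)^{1/(m-1)}.
$$
Equality holds when all degrees are $1$, so the constant cannot be increased.
\end{corollary}
\begin{proof}
Let $y_i=(2/(d_i+1))^{1/r}$. By the AM--GM inequality on each edge,
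$$F({\bf y})\le\sum_i(1+d_i)y_i^m=2{\bf y}(V).$$
Hence $\Phi({\bf y})\ge(1-\frac1m){\bf y}(V)$. By Lemma \ref{var} and Theorem \ref{thmB}, we have $\omega(G)\ge\Phi({\bf y})$. If all degrees are $1$, both sides of the assertion equal $(1-\frac1m)n$.
\end{proof}

\section{Conclusions}
We have estimated the error of the copositive bound of Chen, Huang and Qi. In terms of $n-\omega(G)$, the largest additive error is determined for every $m\ge3$. The largest ratio $\lambda(G)/\omega(G)^{m-1}$ is determined for every $m\ge500$. In both cases, disjoint edges are extremal.

The following questions remain open.

{\bf1}. Does Theorem \ref{thmB} hold for $3\le m<500$? In particular, is $\lambda(G)\le\frac98\omega(G)^2$ for every $3$-uniform hypergraph? The restriction on $m$ is used only in steps (II) and (III) of the proof, and the number $500$ has not been optimized.

{\bf2}. What is the exact value of $\nu_m(n,\omega)$ in Corollary \ref{profile}(ii) when $m-1$ does not divide $\omega$?

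\begin{thebibliography}{99}
\bibitem{Alon} N. Alon, Transversal numbers of uniform hypergraphs, Graphs Combin. 6 (1990) 1--4.
\bibitem{CT} Y. Caro and Zs. Tuza, Improved lower bounds on $k$-independence, J. Graph Theory 15 (1991) 99--107.
\bibitem{CHQ17} H. Chen, Z.-H. Huang and L. Qi, Copositivity detection of tensors: theory and algorithm, J. Optim. Theory Appl. 174 (2017) 746--761.
\bibitem{CHQ18} H. Chen, Z.-H. Huang and L. Qi, Copositive tensor detection and its applications in physics and hypergraphs, Comput. Optim. Appl. 69 (2018) 133--158. Numbering refers to the arXiv version of September 2016.
\bibitem{CM} V. Chv\'atal and C. McDiarmid, Small transversals in hypergraphs, Combinatorica 12 (1992) 19--26.
\bibitem{CD} J. Cooper and A. Dutle, Spectra of uniform hypergraphs, Linear Algebra Appl. 436 (2012) 3268--3292.
\bibitem{CPS} B. Csaba, T. A. Plick and A. Shokoufandeh, A note on the Caro--Tuza bound on the independence number of uniform hypergraphs, Australas. J. Combin. 52 (2012) 235--242.
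\bibitem{dKP} E. de Klerk and D. V. Pasechnik, Approximation of the stability number of a graph via copositive programming, SIAM J. Optim. 12 (2002) 875--892.
\bibitem{DHL} C. Deng, S. Hao and H. Li, On the Motzkin--Straus theorem and clique number for $k$-uniform hypergraphs, arXiv:2611.09357 (2026).
\bibitem{Lovasz} L. Lov\'asz, On the ratio of optimal integral and fractional covers, Discrete Math. 13 (1975) 383--390.
\bibitem{MS} T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. 17 (1965) 533--540.
\bibitem{NYZ} J. Nie, Z. Yang and X. Zhang, A complete semidefinite algorithm for detecting copositive matrices and tensors, SIAM J. Optim. 28 (2018) 2902--2921.
\bibitem{Qi13} L. Qi, Symmetric nonnegative tensors and copositive tensors, Linear Algebra Appl. 439 (2013) 228--238.
\bibitem{RP} S. Rota Bul\`o and M. Pelillo, A generalization of the Motzkin--Straus theorem to hypergraphs, Optim. Lett. 3 (2009) 287--295.
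\bibitem{Shearer} J. B. Shearer, A note on the independence number of triangle-free graphs, Discrete Math. 46 (1983) 83--87.
\bibitem{Spencer} J. Spencer, Tur\'an's theorem for $k$-graphs, Discrete Math. 2 (1972) 183--186.
\end{thebibliography}
\end{document}
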